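\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\EO}{\mathcal{E}^{\mathrm{O}}}
\newcommand{\EN}{\mathcal{E}^{\mathrm{N}}}
\newcommand{\B}{\mathrm{Beta}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\square$\end{trivlist}}

\title{Finite-Budget Error of the Optimistic Knowledge Gradient\\ in Crowd Labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

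\begin{document}
\maketitle

\begin{abstract}
A requester who buys labels from a crowd has to divide a budget of $T$ labels among $K$ instances of unknown difficulty. Chen, Lin and Zhou modeled this task as a Bayesian Markov decision process and proposed the optimistic knowledge gradient (Opt-KG) policy. They proved that it is consistent and asked for finite-budget guarantees. We give an explicit error bound for every budget, and we find the leading term of the error as $T/K\to\infty$, uniformly in $K$. The expected number of mislabeled instances is of order $(K^2/T)\log(T/K)+K/\sqrt T$ for Opt-KG and of order $K^2/T+K/\sqrt T$ for the optimal policy. Thus Opt-KG is asymptotically optimal when $T\gg K^2\log^2K$, but loses an unbounded factor when $K\ll T\le K^2$. We then show that a closed-form normalization of the index removes this loss. The resulting policy is within a constant factor of the optimal policy for all $T\ge K$. The factor is asymptotically below $1.38$ when $K\ll T\ll K^2$ and tends to one when $T\gg K^2$.
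\end{abstract}

\section{Introduction}

Crowdsourcing is a cheap way to label a large dataset, but a single crowd label is often wrong. Requesters therefore buy several labels for each instance and take a vote. Some instances are settled after two or three labels, while others divide the crowd almost evenly. Since every label has a price, the requester should learn which is which and spend accordingly.

Chen, Lin and Zhou \cite{CLZ} formulated this problem as a Bayesian Markov decision process (MDP). Dynamic programming (DP) gives the optimal policy but is too expensive to run, so they introduced an index policy, the \emph{optimistic knowledge gradient} (Opt-KG). Their main theorem states that Opt-KG is consistent: for a fixed number $K$ of instances, all labels are almost surely correct in the limit of an infinite budget $T$. The theorem gives no rate, and they left the finite-budget performance as an open problem. This leads to the question that we study: \emph{How many instances does Opt-KG mislabel with a given budget, and how does this compare with the optimal policy?}

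We answer the question for all relative sizes of $K$ and $T$. Under the uniform prior, as $T/K\to\infty$, the expected number of mistakes of Opt-KG is
\[
(1+o(1))\left\{\psi\Big(\frac{K}{\sqrt T}\Big)\,\frac{K^2}{2T}\log\frac TK+\frac{K}{\sqrt{2\pi T}}\right\},
\]
where $\psi$ is an explicit continuous function with $\psi(0)=1/2$ and $\psi(\infty)=1$. The second term would remain even if every instance received $T$ labels. The logarithm in the first term is a defect of the policy, and it can be removed without changing the computational cost.

Our contributions are as follows: (1) we strengthen the consistency theorem of \cite{CLZ} to an explicit bound for every budget and an exact asymptotic formula; (2) we determine the error of the optimal policy up to constants for all $T\ge K$, which shows precisely when Opt-KG has the optimal order; (3) we propose a normalized Opt-KG policy that always has the optimal order, and we compute its leading constants.

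Section~\ref{sec:model} recalls the model, and Section~\ref{sec:opt} gives lower bounds for the optimal policy. Section~\ref{sec:approx} contains the main results. Section~\ref{sec:ext} extends them to the conditional value-at-risk policies of \cite{CLZ}. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Binary Labeling with Homogeneous Noiseless Workers}
\label{sec:model}

We use the setting of the consistency theorem of \cite{CLZ}. Instance $i\in\{1,\dots,K\}$ has a soft-label $\theta_i\sim\B(a_i^0,b_i^0)$, where $a_i^0,b_i^0$ are positive integers and the $\theta_i$ are independent. Given the soft-labels, all labels are independent, and a label of instance $i$ equals $1$ with probability $\theta_i$ and $-1$ otherwise. Its mean is $\mu_i=2\theta_i-1$. The target is the set $H^*=\{i:\theta_i\ge 1/2\}$.

At each of $T$ stages a policy selects an instance and observes one label. After $t$ stages, $\theta_i$ has the posterior $\B(a_i^t,b_i^t)$, and $S_i^t=(a_i^t,b_i^t)$ is called its state. The Bayes estimate of $H^*$ is $H_t=\{i:a_i^t\ge b_i^t\}$. For a state $(a,b)$ and $\theta\sim\B(a,b)$, write
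\[
m=a+b,\qquad d=|a-b|,\qquad \err(a,b)=\min\{\Pr(\theta<\tfrac12),\Pr(\theta\ge\tfrac12)\},\qquad q(a,b)=\frac{2^{2-m}}{B(a,b)},
\]
where $B$ is the beta function. Thus $q$ is the posterior density at $1/2$. The \emph{error} of a policy is its expected number of mislabeled instances,
\[
\calE=\E\,|H_T\triangle H^*|=\E\sum_{i=1}^K\err(S_i^T).
\]
Its minimum over all policies, which DP attains, is denoted by $\calE^*$. Our results are expressed through
\[
f_i=q(a_i^0,b_i^0),\qquad F=\sum_{i=1}^Kf_i,\qquad \kappa=\frac{F}{\sqrt T}.
\]
Under the uniform prior, $F=K$. To let $K$ grow, we make the following assumption, which is no restriction for a fixed collection of instances.

\begin{assumption}\label{as:prior}
There is a constant $\bar m$ such that $a_i^0+b_i^0\le\bar m$ for all $i$.
\end{assumption}

The letters $c,C$ denote positive constants that depend only on $\bar m$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$; for example, $F\asymp K$. We write $x\sim y$ for $x/y\to1$. Limits as $T/K\to\infty$ are uniform over $K$, over priors satisfying Assumption~\ref{as:prior}, and over tie-breaking rules. The standard normal density is $\varphi$.

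\subsection{Why consistency is not enough}

Let $X_{i,n}$ be the state of instance $i$ after $n$ of its own labels, and let $r_i(n)=\E\err(X_{i,n})$. A routine calculation, included in the appendix, gives
\begin{equation}\label{eq:r}
r_i(n)\asymp (n+1)^{-1/2},\qquad r_i(n)\sim \frac{f_i}{\sqrt{2\pi n}}\quad(n\to\infty).
\end{equation}
Giving every instance the same number of labels is consistent, and its error is of order $K^{3/2}/\sqrt T$. Consistency therefore does not separate Opt-KG from a policy that ignores the data. For that we need rates.

\section{Error of the Optimal Policy}
\label{sec:opt}

Every policy faces two obstacles: the instances share the budget, and no single instance can receive more than $T$ labels. Each obstacle gives a lower bound.

\begin{theorem}\label{thm:lower}
Let $M=\sum_i(a_i^0+b_i^0)$. For all $K$ and $T$,
\begin{equation}\label{eq:lower}
\calE^*\ge\max\Big\{\frac{F^2}{4(T+M)},\ \sum_{i=1}^Kr_i(T)\Big\}.
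\end{equation}
In particular, $\calE^*\ge c(\kappa^2+\kappa)$ for $T\ge K$. As $T/K\to\infty$,
\begin{equation}\label{eq:lower2}
\calE^*\ge(1-o(1))\max\Big\{C_{\rm L}\kappa^2,\frac{\kappa}{\sqrt{2\pi}}\Big\},\qquad
C_{\rm L}=\frac14\Big(\int_0^\infty\frac{\sqrt{x+\sinh x}}{1+\cosh x}\,dx\Big)^2\approx1.049.
\end{equation}
\end{theorem}

Theorem~\ref{thm:norm} below will show that $\kappa^2+\kappa$ is the true order of $\calE^*$.

\section{Approximate Policies}
\label{sec:approx}

An \emph{index policy} selects an instance that maximizes $J(S_i^t)$, where $J$ is a positive function of the state. Ties may be broken arbitrarily. All indices in this paper tend to zero as $m\to\infty$. We suppose that an infinite sequence of labels is drawn in advance for every instance. For $\lambda>0$ and an integer $s\ge0$, define
\[
\tau_i(\lambda)=\min\{n\ge0:J(X_{i,n})\le\lambda\},\qquad
\eps_i(\lambda)=\E\err(X_{i,\tau_i(\lambda)}),\qquad
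\Lambda(s)=\min\Big\{\lambda>0:\sum_j\tau_j(\lambda)\le s\Big\}.
\]
The last minimum exists because $\tau_j$ is non-increasing and right-continuous, vanishes for large $\lambda$, and diverges as $\lambda\downarrow0$. We call $\Lambda(s)$ the \emph{level} reached with budget $s$. It satisfies $\Lambda(s)>\lambda$ if and only if $\sum_j\tau_j(\lambda)>s$. For $K\ge2$, let $\Lambda_{-i}(s)\le\Lambda(s)$ be the level when instance $i$ is removed.

The next proposition reduces the study of an index policy to these quantities. Let $\calG_i$ be the $\sigma$-algebra generated by all labels of the instances other than $i$ and by any randomization of the policy.

\begin{proposition}\label{prop:compare}
Let $L>0$ be $\calG_i$-measurable and let $U=\sum_{j\ne i}\tau_j(L)$. Under the index policy,
\[
\E[\err(S_i^T)\mid\calG_i]\le\eps_i(L)+r_i(T-U)\ \text{ on }\{U\le T\},\qquad
\E[\err(S_i^T)\mid\calG_i]\ge\eps_i(L)\ \text{ on }\{U\ge T\}.
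\]
Moreover, $\E[\err(S_i^T)\mid\calG_i]\ge r_i(T)$ always.
\end{proposition}

\subsection{Optimistic Knowledge Gradient}

The index of Opt-KG is the larger of the two changes in accuracy that the next label can cause. It was computed in \cite{CLZ} to be
\begin{equation}\label{eq:Rplus}
R^+(a,b)=\frac{2^{-m}}{\max(a,b)\,B(a,b)}=\frac{q(a,b)}{4\max(a,b)}.
\end{equation}
We denote the error of Opt-KG by $\EO$. Since $q(S_i^t)$ is a martingale, \eqref{eq:Rplus} ties the index of an instance to the number of labels spent on it. This controls the level.

\begin{proposition}\label{prop:level}
For Opt-KG, $\E\Lambda(s)\le F/(2(s+1))$ for every $s\ge0$.
\end{proposition}

Together with a bound on $\eps_i$, this gives a guarantee for every budget. It involves no unspecified constants.

\begin{theorem}\label{thm:finite}
For $\delta>0$ let $g_i(\lambda)=\lambda+(1+\delta)\,\E\big[\lambda/(|\mu_i|+2\delta\lambda)\big]$, where the expectation is under the prior. For all $K$, $T$ and integers $0\le n<T$,
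\[
\EO\le\sum_{i=1}^K\Big\{g_i\Big(\frac{F}{2(T-n)}\Big)+r_i(n)\Big\}.
\]
In particular, under the uniform prior,
\[
\EO\le\frac{K^2}{T}\Big(1+\frac32\log\Big(1+\frac TK\Big)\Big)+\frac{K}{\sqrt{2T}}.
\]
\end{theorem}

Our main theorem shows that both terms are needed and identifies their constants. Let
\[
G(v)=\int_{\mathbb R}\Big(1-\frac{v}{\varphi(z)}\Big)_+dz\qquad(v>0).
\]
For $\kappa,u>0$, let $\Gamma_{\kappa,u}$ be the nonnegative infinitely divisible random variable with Laplace transform
\begin{equation}\label{eq:laplace}
\E e^{-y\Gamma_{\kappa,u}}=\exp\Big(-\kappa y\int_0^\infty e^{-yt}\,\frac{G(u\sqrt t)}{2\sqrt t}\,dt\Big),\qquad y>0.
\end{equation}
Its L\'evy measure gives mass $\kappa G(u\sqrt t)/(2\sqrt t)$ to $(t,\infty)$. Define
\[
\psi(\kappa)=\frac2\kappa\int_0^\infty\Pr(\Gamma_{\kappa,u}>1)\,du,\qquad\psi(0)=\frac12,\qquad\psi(\infty)=1.
\]

\begin{theorem}\label{thm:main}
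The function $\psi$ is continuous on $[0,\infty]$ and takes values in $(0,1]$. As $T/K\to\infty$,
\[
\EO=(1+o(1))\Big\{\frac{\psi(\kappa)}{2}\,\kappa^2\log\frac TK+\frac{\kappa}{\sqrt{2\pi}}\Big\}.
\]
\end{theorem}

The proof has two main steps. First, stopping one instance at level $\lambda$ leaves the error $\eps_i(\lambda)\sim f_i\lambda\log(1/\lambda)$. Second, $\E\Lambda(T)\sim\psi(\kappa)F/(2T)$. When $\kappa$ is large, many instances share the budget and the level is nearly deterministic. When $\kappa$ is small, the expected level is governed by the event that one very ambiguous instance takes almost all the labels. The function $\psi$ describes the transition.

\begin{corollary}\label{cor:order}
For all $T\ge2K$, we have $\EO\asymp\kappa^2\log(T/K)+\kappa$. If Opt-KG is continued after stage $T$, then
\[
\Pr(H_t=H^*\text{ for all }t\ge T)\ge1-3\EO.
\]
\end{corollary}

Fixing $K$ and letting $T\to\infty$ recovers the consistency theorem of \cite{CLZ}.

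\subsection{Normalized Optimistic Knowledge Gradient}

To remove the logarithm, we divide the index by $d^2+m$; see Algorithm~\ref{alg}. Like Opt-KG, the new policy has no tuning parameter, does not use $T$ in its decisions, and needs $O(KT)$ operations and $O(K)$ memory. We denote its error by $\EN$.

\begin{algorithm}[!t]
\caption{Normalized Optimistic Knowledge Gradient}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Initial states $(a_i^0,b_i^0)$, $1\le i\le K$, and budget $T$.
\FOR{$t=0,\dots,T-1$}
\STATE Choose an instance $i$ that maximizes $\ \dfrac{R^+(a_i^t,b_i^t)}{(a_i^t-b_i^t)^2+a_i^t+b_i^t}$.
\STATE Buy one label for it. Add one to $a_i$ if the label is $1$, and to $b_i$ otherwise.
\ENDFOR
\STATE {\bfseries Output:} $H_T=\{i:a_i^T\ge b_i^T\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:norm}
For all $T\ge K$, we have $\EN\asymp\calE^*\asymp\kappa^2+\kappa$. Suppose further that $T/K\to\infty$.
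\begin{enumerate}
\item If $\kappa\to0$, then $\EN\sim\calE^*\sim\kappa/\sqrt{2\pi}$.
\item If $\kappa\to\infty$, then $\EN\sim C_{\rm N}\kappa^2$, where
\[
C_{\rm N}=\frac{9}{8\sqrt{2\pi}}\int_{\mathbb R}\frac{e^{-z^2/6}}{(1+z^2)^{1/3}}\,dz\approx1.443.
\]
Hence $\limsup\EN/\calE^*\le C_{\rm N}/C_{\rm L}\approx1.376$.
\end{enumerate}
\end{theorem}

\subsection{Discussions}

Corollary~\ref{cor:order} and Theorem~\ref{thm:norm} give the price of using Opt-KG in place of DP:
\[
\frac{\EO}{\calE^*}\asymp1+\min\Big\{1,\frac K{\sqrt T}\Big\}\log\frac TK\qquad(T\ge2K).
\]
Table~\ref{tab} lists the leading terms. They are asymptotic, and we do not claim that they rank the policies when only a few labels per instance are available.

\begin{table}[!t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Leading term of the error under the uniform prior, as $T/K\to\infty$.}\label{tab}
\begin{tabular}{|l|c|c|}\hline
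Policy & $T\ll K^2$ & $T\gg K^2\log^2K$\\ \hline
Equal allocation & $K^{3/2}/\sqrt{2\pi T}$ & $K^{3/2}/\sqrt{2\pi T}$\\ \hline
Opt-KG & $\frac12(K^2/T)\log(T/K)$ & $K/\sqrt{2\pi T}$\\ \hline
Normalized Opt-KG & $C_{\rm N}K^2/T$ & $K/\sqrt{2\pi T}$\\ \hline
Optimal (DP) & between $C_{\rm L}K^2/T$ and $C_{\rm N}K^2/T$ & $K/\sqrt{2\pi T}$\\ \hline
\end{tabular}
\end{table}

The logarithm has a simple informal explanation. At level $\lambda$, Opt-KG leaves an instance with $|\mu_i|\gg\lambda$ with a posterior error of order $\lambda/|\mu_i|$. Every dyadic range of $|\mu_i|$ between $\lambda$ and $1$ then contributes about equally to the error, although mistakes on the easier instances would be cheap to avoid. The normalization moves budget toward those instances.

\section{Extensions}
\label{sec:ext}

In \cite{CLZ}, Opt-KG is embedded in a family of policies whose index is the conditional value-at-risk $\mathrm{CVaR}_\alpha$ of the one-step change in accuracy. This is the mean of the best $\alpha$-fraction of its distribution, and Opt-KG is the limit $\alpha\to0$. The choice $\alpha=1$ is the knowledge gradient, whose deterministic version is inconsistent \cite{CLZ}. No fixed intermediate value removes the logarithm.

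\begin{proposition}\label{prop:cvar}
Fix $\alpha\in(0,1)$. For all $T\ge2K$, the error of the $\mathrm{CVaR}_\alpha$ policy is of order $\kappa^2\log(T/K)+\kappa$, with constants depending only on $\alpha$ and $\bar m$.
\end{proposition}

\section{Related Works}
\label{sec:related}

The model, the Opt-KG policy and the formula \eqref{eq:Rplus} are due to \cite{CLZ}. For this problem, \cite{HF16} derived a Lagrangian bound and an index policy that outperforms Opt-KG in simulations. For finite-horizon restless bandits, additive optimality gaps of $o(K)$, $O(\sqrt K)$ and, under a non-degeneracy condition, $O(1)$ were proved in \cite{HF17}, \cite{BS} and \cite{ZF}. Those results fix the number of periods, so each instance receives a bounded number of labels. We know of no earlier rate for Opt-KG.

The frequentist counterpart of the problem is the thresholding bandit \cite{LGC}. The closest works are \cite{Tao} and \cite{Ouh}, which bound the expected number of mistakes of index policies for fixed $\theta_i$. The idea of analyzing such a policy through the sum of the times at which the indices cross a level is theirs. The policy of \cite{Tao} minimizes $\alpha n(\hat\theta-1/2)^2+\frac12\log n$, where $\hat\theta$ is the fraction of positive labels among $n$. By Stirling's formula, Opt-KG resembles the choice $\alpha=2$ and Algorithm~\ref{alg} resembles $\alpha=2/3$. The guarantees in these papers lose a constant factor in the budget. Averaging them over the prior may well give the order $\kappa^2+\kappa$ for a suitably tuned policy, so we do not regard the attainability of that order as the main novelty. They give neither leading constants for the Bayes error nor a lower bound that separates Opt-KG from the optimum.

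For a single instance with a price per label, the Bayes risk has the order of the square root of the price \cite{BY,Lai}. This is the classical counterpart of our term $\kappa^2$. For Bayesian best-arm identification with fixed confidence, \cite{JKY} and \cite{RP} prove lower bounds by comparing a parameter with its mirror image. Our proof of \eqref{eq:lower2} follows the error-allocation form of this argument in \cite{RP}. The crossing probabilities that we need are computed with the mixture martingales of \cite{RS}. Their connection, by time inversion, with the method of images is described in \cite{Ler}. We chose the factor $d^2+m$ so that this method applies.

\section{Conclusions and Future Works}
\label{sec:conc}

We have determined the error of Opt-KG to first order, uniformly in the number of instances. The policy is asymptotically optimal for very large budgets and loses a factor of order $\log(T/K)$ when $2K\le T\le K^2$. A normalization of its index restores the optimal order.

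Two questions remain open. The first is the exact leading constant of $\calE^*$ when $\kappa$ does not tend to zero. The second is the model with heterogeneous workers, where a label affects the indices of other instances and Proposition~\ref{prop:compare} no longer applies.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section*{Appendix}

When $K=1$, every policy has error $r_1(T)$, and the error bounds follow from the estimates of $r_1$. We therefore assume $K\ge2$ whenever an instance is removed. Assumption~\ref{as:prior} allows only finitely many priors, so limits for a single instance are uniform in $i$. We drop the subscript $i$ when only one instance is involved. We write $\kl$ for the Bernoulli relative entropy.

\section*{Basic Properties}

The process $\err(X_{i,n})$ is a supermartingale, being the minimum of two martingales. The next label is $1$ with probability $a/m$, and
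\begin{equation}\label{eq:q}
q(a+1,b)=\frac{m}{2a}\,q(a,b),\qquad q(a,b+1)=\frac{m}{2b}\,q(a,b).
\end{equation}
Hence $q(X_{i,n})$ is a martingale. Both properties hold conditionally on $\calG_i$, by independence. Let $N_i\le T$ be the number of labels that a policy gives to instance $i$. Given $\calG_i$, it is a stopping time for the labels of $i$, since the first $n$ of them determine whether the policy ever asks for another.

\begin{lemma}\label{lem:state}
Let $a,b$ be positive integers, $\theta\sim\B(a,b)$ and $\mu=2\theta-1$. At the state $(a,b)$:
\begin{enumerate}
\item $q^2\le4m\err$.
\item $\err\cdot\E|\mu|\le R^+(1+\E|\mu|)$.
\item $\err\ge\frac{q}{2m}\big(\frac dm+\frac1{d+2}\big)^{-1}$.
\item Both $q(a+1,b)$ and $q(a,b+1)$ are at least $2mR^+(a,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry let $a\ge b$, and put $w=\E[|\mu|;\mu<0]$. The derivative of $\theta^a(1-\theta)^b$ is $\frac12(d-m\mu)\theta^{a-1}(1-\theta)^{b-1}$. Integrating over $[0,1/2]$ gives
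\begin{equation}\label{eq:identity}
q/2=\E[d-m\mu;\mu<0]=d\err+mw.
\end{equation}
Since $\E(d-m\mu)^2=4ab/(m+1)\le m$, part 1 follows from the Cauchy--Schwarz inequality.

Next, $\E|\mu|=d/m+2w$ and $\err\le1/2$. Hence $\err\cdot\E|\mu|\le(d/m)\err+w=q/(2m)=(1+d/m)R^+$, which gives part 2.

Given $\mu<0$, the density of $|\mu|$ is proportional to $(1-x)^d(1-x^2)^{b-1}$. The second factor is non-increasing, so the mean of this density is at most that of $\B(1,d+1)$. Thus $w\le\err/(d+2)$, and \eqref{eq:identity} gives part 3. Part 4 follows from \eqref{eq:Rplus} and \eqref{eq:q}.
\end{proof}

We now verify \eqref{eq:r}. Given $\mu_i=y/\sqrt n$, the probability of a wrong decision after $n$ labels tends to $\int_{|y|}^\infty\varphi$ by the central limit theorem. It is at most $\exp(-(|y|-\bar m)_+^2/2)$ by Hoeffding's inequality. The density of $\mu_i$ is a polynomial on $[-1,1]$ with value $f_i/2$ at zero. Dominated convergence gives $\sqrt n\,r_i(n)\to f_i/\sqrt{2\pi}$. The two-sided bound follows because $r_i(n)>0$.

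\section*{Proof of Theorem \ref{thm:lower}}

Fix a policy. Optional stopping gives $\E\err(S_i^T)\ge r_i(T)$ and $\E q(S_i^T)=f_i$. The values of $m$ at the final states sum to $T+M$. By Lemma~\ref{lem:state}(1) and the Cauchy--Schwarz inequality, $F\le2\sqrt{(T+M)\calE}$. This proves \eqref{eq:lower}. With \eqref{eq:r} and $M\le\bar mK$, it gives all the claims except the one involving $C_{\rm L}$.

Fix $i$ and $x\in(0,1)$. Let $p_\pm$ be the probability of mislabeling $i$, and $n_\pm$ the mean of $N_i$, given $\mu_i=\pm x$. Put $\Delta(x)=x\log\frac{1+x}{1-x}$. By the chain rule, the two relative entropies between the corresponding laws of the observed history are $n_\pm\Delta(x)$. Data processing gives $n_\pm\Delta(x)\ge\kl(1-p_\pm,p_\mp)$. With $p=(p_++p_-)/2$, joint convexity yields
\[
\tfrac12(n_++n_-)\Delta(x)\ge k(p):=(1-2p)\log\frac{1-p}{p}.
\]
Let $V(y)=\min_{0<p<1}\{p+k(p)/(2y^2)\}$, and let $h_i(x)$ be twice the smaller of the densities of $\mu_i$ at $x$ and $-x$. For $\zeta>0$,
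\[
\E[\err(S_i^T)+\zeta^2N_i]\ge\int_0^1h_i(x)\,V\big(\sqrt{\Delta(x)/2}\,/\zeta\big)\,dx.
\]
As $x\to0$, we have $h_i(x)\to f_i$ and $\Delta(x)\sim2x^2$. Substitute $x=\zeta y$ and apply Fatou's lemma. As $\zeta\to0$, the right side is at least $(\omega-o(1))f_i\zeta$, where $\omega=\int_0^\infty V$. Summing over $i$ and taking $\zeta=\omega F/(2T)$ gives $\calE\ge(\omega^2/4-o(1))\kappa^2$.

It remains to evaluate $\omega$. The function $k$ is strictly convex, and the minimizer $p(y)$ is $1/(1+e^x)$, where $x>0$ solves $y^2=x+\sinh x$. Also $yV'(y)=-2(V(y)-p(y))$, $V\le1/2$, and $V(y)=O(y^{-2}\log y)$ as $y\to\infty$. Integration by parts gives $\omega=2\omega-2\int_0^\infty p(y)\,dy$. Therefore
\[
\omega=2\int_0^\infty p(y)\,dy=2\int_0^{1/2}y(p)\,dp=\int_0^\infty\frac{\sqrt{x+\sinh x}}{1+\cosh x}\,dx.
\]

\section*{Proof of Proposition \ref{prop:compare}}

Suppose that an instance $j$ is selected when it has exactly $\tau_j(L)$ labels. Its index is then maximal and at most $L$, so every instance $l$ already has at least $\tau_l(L)$ labels.

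Consequently, if $N_i<\tau_i(L)$, then $N_j\le\tau_j(L)$ for all $j\ne i$, and so $N_i\ge T-U$. Thus $N_i\ge\min\{\tau_i(L),T-U\}$. Likewise, $N_i>\tau_i(L)$ implies $T>U$, so $N_i\le\tau_i(L)$ on $\{U\ge T\}$. Finally, $N_i\le T$. The three claims follow from optional stopping given $\calG_i$. For the first, we bound the error at the minimum of two times by the sum of the errors at those times.

\section*{Proof of Proposition \ref{prop:level}}

Run Opt-KG for $s+1$ stages, and let $N_j$ be the resulting label counts. If $\lambda<\Lambda(s)$, then $\sum_j\tau_j(\lambda)\ge s+1$. Before each of these stages, some instance $j$ therefore has fewer than $\tau_j(\lambda)$ labels, and its index exceeds $\lambda$. It follows that every selected index is at least $\Lambda(s)$.

If $N_j\ge1$, then $m\ge N_j$ just before the last label of $j$. Lemma~\ref{lem:state}(4) gives $q(S_j^{s+1})\ge2N_j\Lambda(s)$, which also holds when $N_j=0$. Summing over $j$ and taking expectations gives $F\ge2(s+1)\E\Lambda(s)$.

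\section*{Proof of Theorem \ref{thm:finite}}

Consider a state with $R^+\le\lambda$, and let $x$ be the posterior mean of $|\mu_i|$. Lemma~\ref{lem:state}(2) and $\err\le1/2$ give $(x+2\delta\lambda)\err\le\lambda x+(1+\delta)\lambda$. Hence
\[
\err\le\lambda+\frac{(1+\delta)\lambda}{x+2\delta\lambda}.
\]
Apply this at $X_{i,\tau_i(\lambda)}$. The right side is convex in $x$, so Jensen's inequality and the tower property give
\begin{equation}\label{eq:epsg}
\eps_i(\lambda)\le g_i(\lambda).
\end{equation}
The function $g_i$ is increasing and concave. Use Proposition~\ref{prop:compare} with $L=\Lambda_{-i}(T-n)$, for which $T-U\ge n$. We obtain
\[
\E\err(S_i^T)\le\E g_i(\Lambda(T-n))+r_i(n)\le g_i(\E\Lambda(T-n))+r_i(n).
\]
Proposition~\ref{prop:level} now gives the first claim.

Under the uniform prior with $\delta=1/2$, we have $g_i(\lambda)=\lambda+\frac32\lambda\log(1+1/\lambda)$. The state $X_{i,n}$ is uniform on its $n+1$ possible values. At each of them, $\err(a,b)=\Pr(\xi\ge\max(a,b))$, where $\xi$ is binomial with parameters $n+1$ and $1/2$. Summing over the states gives
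\[
r_i(n)=\frac{\E(2\xi-n-1)_+}{n+1}\le\frac1{2\sqrt{n+1}}.
\]
The second claim follows by taking $n=\lfloor T/2\rfloor$.

\section*{Hitting Times and Levels}

We treat the two policies together. For Opt-KG put
\[
J=R^+,\qquad\beta=1,\qquad\chi(z)=\varphi(z).
\]
For Algorithm~\ref{alg} we take the cube root of the index, which does not change the policy, and put
\[
J=\Big(\frac{R^+}{d^2+m}\Big)^{1/3},\qquad\beta=3,\qquad\chi(z)=\Big(\frac{\varphi(z)}{1+z^2}\Big)^{1/3}.
\]
In both cases
\begin{equation}\label{eq:gauss}
c\,e^{-d^2/m}\le\sqrt m\,J\le C\,e^{-d^2/(6m)},\qquad\sqrt m\,J-\chi(d/\sqrt m)\to0\quad(m\to\infty),
\end{equation}
where the limit is uniform for bounded $d/\sqrt m$. Indeed, for $a\ge b$, Stirling's formula gives
\[
R^+=\frac bm\binom ma2^{-m}=\sqrt{\frac{b}{2\pi am}}\,\exp\big(-m\kl(a/m,1/2)+O(1/b)\big).
\]
Here $m\kl(a/m,1/2)$ lies between $d^2/(2m)$ and $(\log2)d^2/m$, and equals $d^2/(2m)+O(d^4/m^3)$. Also $\sqrt{b/a}\ge3^{-1/2}$ if $d\le m/2$, while $\sqrt{b/a}\ge m^{-1/2}\ge ce^{-(1-\log2)d^2/m}$ otherwise. Thus $ce^{-d^2/m}\le\sqrt mR^+\le Ce^{-d^2/(2m)}$, and \eqref{eq:gauss} follows for both indices.

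\begin{lemma}\label{lem:tail}
For all $\lambda,t>0$, we have $\Pr(\tau(\lambda)>t)\le C\lambda^{-1/2}t^{-3/4}\,\mathbf 1(t\le C/\lambda^2)$. Consequently,
\begin{equation}\label{eq:moments}
\E\tau(\lambda)\le C/\lambda,\qquad\E\tau(\lambda)^2\le C/\lambda^3,\qquad\E\min\{\tau(\lambda),t\}\le C\lambda^{-1/2}t^{1/4}.
\end{equation}
For $s\ge1$, $u>0$ and $\rho=K/\sqrt s$,
\begin{equation}\label{eq:leveltail}
\Pr(\sqrt s\,\Lambda(s)>u)\le C\min\{\rho u^{-1/2},\ \rho^2u^{-2}+\rho u^{-3}\},\qquad\E\Lambda(s)\le CK/s.
\end{equation}
\end{lemma}

\begin{proof}
Let $n=\lfloor t\rfloor+1$. If $\tau>t$, then $J(X_{n-1})>\lambda$, and $m\asymp n$ at this state. By \eqref{eq:gauss}, this requires $n\le C/\lambda^2$ and $d^2\le6m\log(C/(\lambda\sqrt m))$. At most $C\sqrt n(\lambda^2n)^{-1/4}$ states qualify. Each has probability at most $C/n$, since the prior density is bounded and the state is uniformly distributed under the uniform prior. This proves the tail bound, and integration gives \eqref{eq:moments}.

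For \eqref{eq:leveltail}, take $\lambda=u/\sqrt s$ and apply Markov's inequality to $\sum_j\min\{\tau_j,s\}$ and to $(\sum_j\tau_j)^2$. To bound the mean, integrate over $u$. If $\rho\le1$, use the first bound for $u\le1$ and the second for $u>1$. If $\rho>1$, use the trivial bound for $u\le\rho$ and the second for $u>\rho$.
\end{proof}

Let $Z_n$ be the sum of the first $n$ labels of an instance minus $n\mu$.

\begin{lemma}\label{lem:early}
There is a constant $C_0$ with the following property. If $n_0\ge1$ and $\ell:=\log\frac1{\lambda\sqrt{n_0}}\ge C_0(1+n_0\mu^2)$, then $\Pr(\tau(\lambda)\le n_0\mid\mu)\le Ce^{-\ell/24}$.
\end{lemma}

\begin{proof}
For large $C_0$ we have $\lambda\le e^{-C_0}<J(X_0)$, so $\tau\ge1$. If $J(X_n)\le\lambda$ with $1\le n\le n_0$, then \eqref{eq:gauss} and $d\le\bar m+n|\mu|+|Z_n|$ give
\[
\ell+\tfrac12\log(n_0/n)-C\le d^2/m\le3(\bar m^2+n_0\mu^2+Z_n^2/n).
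\]
For large $C_0$ this implies $Z_n^2\ge n(\ell+\log(n_0/n))/6$. On the block $n_02^{-h-1}<n\le n_02^{-h}$, it therefore implies $Z_n^2\ge n_02^{-h}(\ell+h\log2)/12$. By Hoeffding's maximal inequality, this occurs somewhere in the block with probability at most $2e^{-(\ell+h\log2)/24}$. Sum over $h\ge0$.
\end{proof}

\begin{lemma}\label{lem:bridge}
Let $n\to\infty$ and $\lambda\sqrt n\to v\in(0,\infty)$. For reachable states with $(a-b)/\sqrt n\to z$,
\begin{equation}\label{eq:bridge}
\Pr(\tau(\lambda)\le n\mid X_n=(a,b))\to\min\{1,(v/\chi(z))^\beta\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:survive}
\sqrt n\,\Pr(\tau(\lambda)>n)\to\frac f2\int_{\mathbb R}\big(1-(v/\chi(z))^\beta\big)_+dz.
\end{equation}
As $\lambda\to0$, we have $\lambda\E\tau(\lambda)\to Af$, where $A=\frac{\beta}{\beta+1}\int_{\mathbb R}\chi$. For Opt-KG, $A=1/2$.
\end{lemma}

\begin{proof}
Given $X_n$, the first $n$ labels are in uniformly random order. By the invariance principle for sampling without replacement \cite[Theorem~24.1]{Bil}, their partial sums, rescaled by $n$ in time and $\sqrt n$ in space, converge weakly to a Brownian bridge $W$ from $0$ to $z$ on $[0,1]$. Put $Q_t=t^{-1/2}\chi(W_t/\sqrt t)$. By \eqref{eq:gauss}, for each $\eta\in(0,1/2)$,
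\[
\min_{\eta n\le l\le n}\sqrt n\,J(X_l)\ \Longrightarrow\ \min_{\eta\le t\le1}Q_t.
\]
By Stirling's formula, the conditional law of the first $\lfloor n/2\rfloor$ labels has density at most a constant $C_z$ with respect to fair coin tosses. Lemma~\ref{lem:early} with $\mu=0$ shows that, for small $\eta$,
\[
\limsup\Pr(\tau\le\eta n\mid X_n=(a,b))\le CC_z(v\sqrt\eta)^{1/24}.
\]
Letting $\eta\to0$, we see that all limit points of the probability in \eqref{eq:bridge} lie between $\Pr(\inf_tQ_t<v)$ and $\Pr(\inf_tQ_t\le v)$, with the infimum over $(0,1]$.

By time inversion, $Y_s=sW_{1/s}$, $s\ge1$, is a Brownian motion started from $Y_1=z$. A Gaussian integral gives, for both $\beta=1$ and $\beta=3$,
\[
Q_{1/s}^{-\beta}=\int_{\mathbb R}y^{\beta-1}\exp(yY_s-y^2s/2)\,dy.
\]
This is a positive continuous martingale \cite{RS}. It starts at $\chi(z)^{-\beta}$ and tends to zero by the law of the iterated logarithm. By optional stopping, it reaches $v^{-\beta}$ with probability $\min\{1,(v/\chi(z))^\beta\}$. This expression is continuous in $v$, so \eqref{eq:bridge} follows.

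The probability of $l$ positive labels among $n$ is $1/(n+1)$ times the mean of the prior density under $\B(l+1,n-l+1)$. Hence every reachable state with $d=O(\sqrt n)$ has probability $(f+o(1))/n$. The values of $(a-b)/\sqrt n$ are spaced by $2/\sqrt n$, and they are bounded on $\{\tau>n\}$ by \eqref{eq:gauss}. Bounded convergence gives \eqref{eq:survive}.

Finally, $\lambda\E\tau=\int_0^\infty\lambda^{-1}\Pr(\tau>t/\lambda^2)\,dt$. Lemma~\ref{lem:tail} dominates the integrand by $Ct^{-3/4}\mathbf 1(t\le C)$. By \eqref{eq:survive} and the substitution $t=v^2$, the limit is $f\int_{\mathbb R}\int_0^\infty(1-(v/\chi(z))^\beta)_+\,dv\,dz=Af$.
\end{proof}

\begin{lemma}\label{lem:level}
Consider a sequence of problems with $T/K\to\infty$ and $\kappa\to\kappa_0\in[0,\infty]$.
\begin{enumerate}
\item If $\kappa_0=\infty$, then $T\Lambda(T)/F\to A$ in $L^1$ for both indices.
\item If $\kappa_0<\infty$, then for Opt-KG and every $u>0$,
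\[
\kappa^{-1}\Pr(\sqrt T\Lambda(T)>u)\to P(u):=\begin{cases}\Pr(\Gamma_{\kappa_0,u}>1)/\kappa_0,&\kappa_0>0,\\ G(u)/2,&\kappa_0=0,\end{cases}
\]
and $\int_0^\infty P=\psi(\kappa_0)/2$.
\item For Opt-KG, $2T\,\E\Lambda(T)/F\to\psi(\kappa_0)$. The function $\psi:[0,\infty]\to(0,1]$ is continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} Fix $x>0$ and let $\lambda=xF/T\to0$. By Lemma~\ref{lem:bridge} and \eqref{eq:moments}, $\sum_j\tau_j(\lambda)$ has mean $(A/x+o(1))T$ and variance at most $CK/\lambda^3=O(T^2/\kappa^2)$. Chebyshev's inequality gives $T\Lambda(T)/F\to A$ in probability. Once $\kappa\ge1$, \eqref{eq:leveltail} gives $\Pr(T\Lambda(T)/F>x)\le C/x^2$ for $x\ge1$. Thus the sequence is uniformly integrable.

\emph{Part 2.} Write $\tau_j=\tau_j(u/\sqrt T)$. By \eqref{eq:survive}, for each $t>0$,
\begin{equation}\label{eq:levy}
\kappa^{-1}\sum_j\Pr(\tau_j>tT)\to\frac{G(u\sqrt t)}{2\sqrt t}.
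\end{equation}
By Lemma~\ref{lem:tail}, each probability in the sum is at most $C(uT)^{-1/2}t^{-3/4}$.

Suppose that $\kappa_0>0$. The numbers $1-\E e^{-y\tau_j/T}=y\int_0^\infty e^{-yt}\Pr(\tau_j>tT)\,dt$ tend to zero uniformly in $j$. By dominated convergence, their sum tends to $-\log\E e^{-y\Gamma_{\kappa_0,u}}$. Independence gives $\sum_j\tau_j/T\Rightarrow\Gamma_{\kappa_0,u}$. An infinitely divisible law with infinite L\'evy measure has no atoms \cite[Theorem~27.4]{Sato}, so the claimed limit follows.

Suppose that $\kappa_0=0$. The lower bound follows from \eqref{eq:levy} and
\[
\Pr\Big(\sum_j\tau_j>T\Big)\ge1-\exp\Big(-\sum_j\Pr(\tau_j>T)\Big).
\]
For the upper bound, fix $\eta\in(0,1)$. If $\sum_j\tau_j>T$ and all $\tau_j\le(1-\eta)T$, then $\sum_j\tau_j\sum_{l\ne j}\tau_l\ge\eta T^2$. By independence and \eqref{eq:moments}, this has probability at most $C\kappa^2/(\eta u^2)=o(\kappa)$. Use \eqref{eq:levy} with $t=1-\eta$ for the remaining event, and let $\eta\to0$.

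The formula for $\int P$ is the definition of $\psi$ if $\kappa_0>0$. If $\kappa_0=0$, it follows from $\int_0^\infty G=1/2$.

\emph{Part 3.} For $\kappa_0=\infty$, the limit follows from part 1. Otherwise it follows from part 2 and dominated convergence, using \eqref{eq:leveltail}. Proposition~\ref{prop:level} then gives $\psi\le1$. A non-degenerate infinitely divisible variable is unbounded, so $\psi>0$.

For continuity, let $\kappa_h\to\kappa_0$ with $\kappa_h\in(0,\infty)$. By the limit just proved, for each $h$ there is a problem with uniform priors such that
\[
T/K\ge h,\qquad|\log(\kappa/\kappa_h)|\le1/h,\qquad|2T\,\E\Lambda(T)/F-\psi(\kappa_h)|\le1/h.
\]
Applying the same limit to this sequence of problems gives $\psi(\kappa_h)\to\psi(\kappa_0)$.
\end{proof}

If $K\to\infty$, removing one instance changes $F$ by a factor $1+o(1)$. Since Lemma~\ref{lem:level} holds along every sequence, it then applies to $\Lambda_{-i}$ uniformly in $i$.

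\section*{Proof of Theorem \ref{thm:main}}

The claims about $\psi$ are in Lemma~\ref{lem:level}. We next determine the error of a single instance.

\begin{lemma}\label{lem:eps}
For Opt-KG, as $\lambda\to0$, we have $g(\lambda)\sim(1+\delta)f\lambda\log(1/\lambda)$ and $\eps(\lambda)\sim f\lambda\log(1/\lambda)$.
\end{lemma}

\begin{proof}
The density of $\mu$ at $x$ is $f/2+O(|x|)$, which gives the first claim. As $\delta$ is arbitrary, \eqref{eq:epsg} gives the upper bound in the second.

For the lower bound, fix $\delta\in(0,1)$ and condition on $\mu$ with $|\mu|\ge\lambda^{1-\delta}$. Put $D=\sqrt{\log(1/\lambda)}$ and $n_0=\lceil D/\mu^2\rceil$. Then $n_0\mu^2\le D+1$ and $\log\frac1{\lambda\sqrt{n_0}}\ge\delta D^2-\frac12\log(D+1)$. By Lemma~\ref{lem:early}, $\tau>n_0$ with probability $1-o(1)$, uniformly in such $\mu$. Doob's inequality for the reversed martingale $Z_n/n$ gives
\[
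\Pr\Big(\sup_{n\ge n_0}|Z_n|/n>\delta|\mu|\ \Big|\ \mu\Big)\le\frac1{\delta^2D}.
\]
Thus, with probability $1-o(1)$, we have $\tau\ge D/\mu^2$ and the state $X_\tau$ satisfies $\big|d-\tau|\mu|\big|\le\bar m+\delta\tau|\mu|$. On this event, for small $\lambda$,
\[
\frac dm+\frac1{d+2}\le\Big(1+\delta+\frac{\bar m}D+\frac1{(1-\delta)D-\bar m}\Big)|\mu|\le(1+2\delta)|\mu|.
\]
Since $R^+(X_{\tau-1})>\lambda$, Lemma~\ref{lem:state}(4) gives $q(X_\tau)\ge2(m-1)\lambda$, and $m\ge D$. By Lemma~\ref{lem:state}(3),
\[
\err(X_\tau)\ge\frac{(1-1/D)\lambda}{(1+2\delta)|\mu|}.
\]
Integrating over $|\mu|\ge\lambda^{1-\delta}$ gives $\eps(\lambda)\ge\big(\frac{1-\delta}{1+2\delta}-o(1)\big)f\lambda\log(1/\lambda)$. Let $\delta\to0$.
\end{proof}

It suffices to prove the theorem along sequences with $T/K\to\infty$ and $\kappa\to\kappa_0\in[0,\infty]$, on which $K$ is constant or tends to infinity. Write $\calL=\log(T/K)$ and fix $\delta\in(0,1/2)$.

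\paragraph{Upper bound.} Let $s=\lfloor(1-\delta)T\rfloor$ and $\lambda_0=T^{-1/2}(\log T)^{-3/2}$. Apply Proposition~\ref{prop:compare} to instance $i$ with $L=\max\{\Lambda_{-i}(s),\lambda_0\}$. Then $T-U\ge\delta T$ always, and $T-U\ge s$ on $\{U\le\delta T\}$. By \eqref{eq:moments},
\[
\Pr(U>\delta T)\le\frac{1}{\delta T}\sum_j\E\min\{\tau_j(\lambda_0),\delta T\}\le C_\delta\,\kappa(\log T)^{3/4},
\]
where $C_\delta$ may also depend on $\delta$. Using \eqref{eq:epsg}, Jensen's inequality and \eqref{eq:r}, we obtain
\[
\EO\le\sum_ig_i(\E\Lambda(s))+\sum_ig_i(\lambda_0)+\sum_ir_i(s)+C_\delta\,\kappa\min\{1,\kappa(\log T)^{3/4}\}.
\]
The second sum is $O(\kappa/\sqrt{\log T})=o(\kappa)$. The last term is $o(\kappa^2\calL)$: this is clear when $\kappa\ge1$, and when $\kappa<1$ we have $\calL\ge\frac12\log T-C$. By Lemma~\ref{lem:level}(3), $\E\Lambda(s)\sim\psi(\kappa_0/\sqrt{1-\delta})F/(2s)$, and so $\log(1/\E\Lambda(s))\sim\calL$. Lemma~\ref{lem:eps} and \eqref{eq:r} now give
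\[
\EO\le(1+o(1))\Big\{\frac{1+\delta}{1-\delta}\cdot\frac{\psi(\kappa_0/\sqrt{1-\delta})}{2}\,\kappa^2\calL+\frac{\kappa}{\sqrt{2\pi(1-\delta)}}\Big\}.
\]
Let $\delta\to0$, using that $\psi$ is continuous and positive.

\paragraph{Lower bound.} If $K$ is constant, then $\kappa^2\calL=o(\kappa)$ and Theorem~\ref{thm:lower} suffices. Assume that $K\to\infty$.

If $\kappa_0=\infty$, take $L=(1-\delta)F/(2T)$. By Lemma~\ref{lem:level}(1), $\Pr(U\ge T)\to1$ uniformly in $i$. Proposition~\ref{prop:compare} and Lemma~\ref{lem:eps} give $\EO\ge(1-\delta-o(1))\kappa^2\calL/2$. This suffices, because $\kappa=o(\kappa^2\calL)$.

If $\kappa_0<\infty$, take
\[
L_i=(1-\delta)\min\Big\{\Lambda_{-i}(T),\frac1{\delta\sqrt T}\Big\},\qquad\Omega_i=\{\sqrt T\Lambda_{-i}(T)>\delta\}\in\calG_i.
\]
Since $L_i<\Lambda_{-i}(T)$, the corresponding $U$ exceeds $T$. Proposition~\ref{prop:compare} gives
\begin{equation}\label{eq:split}
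\EO\ge\sum_i\E[\eps_i(L_i);\Omega_i]+\sum_i\Pr(\Omega_i^c)\,r_i(T).
\end{equation}
By Lemma~\ref{lem:eps}, $\eps_i(L_i)\ge(\frac12-o(1))f_iL_i\log T$, with a deterministic $o(1)$. Also,
\[
\E[L_i;\Omega_i]\ge\frac{1-\delta}{\sqrt T}\int_\delta^{1/\delta}\Pr(\sqrt T\Lambda_{-i}(T)>u)\,du.
\]
By Lemma~\ref{lem:level}(2) and Fatou's lemma, the first sum in \eqref{eq:split} is at least
\[
\Big((1-\delta)\int_\delta^{1/\delta}P(u)\,du-o(1)\Big)\,\kappa^2\cdot\tfrac12\log T.
\]
The integral tends to $\psi(\kappa_0)/2$ as $\delta\to0$. We may replace $\frac12\log T$ by $\calL$, since their difference is $\log\kappa+O(1)$ and $\kappa^2(1+|\log\kappa|)=o(\kappa^2\calL+\kappa)$. If $\kappa_0>0$, then $\kappa=o(\kappa^2\calL)$ and we are done. If $\kappa_0=0$, then $\Pr(\Omega_i)\to0$ uniformly by \eqref{eq:leveltail}, so the second sum in \eqref{eq:split} is $(1+o(1))\kappa/\sqrt{2\pi}$. This completes the proof.

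\section*{Proof of Corollary \ref{cor:order}}

When $T/K$ exceeds a large constant, the first claim follows from Theorem~\ref{thm:main}, since $\psi$ is bounded away from zero. For the remaining $T\ge2K$, the claimed order is $K$, and $cK\le\calE^*\le\EO\le K/2$ by Theorem~\ref{thm:lower}.

For the second claim, condition on the history up to stage $T$. The posterior probability that the stage-$T$ decision on instance $i$ is wrong evolves, for $t\ge T$, as a nonnegative martingale started at $\err(S_i^T)$. The decision can change only if this martingale reaches $1/2$, which has probability at most $2\err(S_i^T)$. Add the probability $\err(S_i^T)$ of a mistake at stage $T$, sum over $i$, and take expectations.

\section*{Proof of Theorem \ref{thm:norm}}

In this section $J=(R^+/(d^2+m))^{1/3}$.

\begin{lemma}\label{lem:epsN}
We have $\eps(\lambda)\le C\lambda$ for all $\lambda>0$. As $\lambda\to0$, $\eps(\lambda)\sim A'f\lambda$, where $A'=\frac32\varphi(0)^{2/3}$.
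\end{lemma}

\begin{proof}
We first show that $\err\le CmJ^2$ at every state. If $d<\sqrt m$, then $mJ^2\ge c$ by \eqref{eq:gauss}. If $d\ge\sqrt m$, the posterior mean of $|\mu|$ is at least $m^{-1/2}$. Lemma~\ref{lem:state}(2) and \eqref{eq:gauss} then give
\[
\err\le2\sqrt m\,R^+=2(\sqrt m\,J)^3(1+d^2/m)\le CmJ^2.
\]
Hence $\err(X_\tau)\le C\lambda^2(\bar m+\tau)$. By \eqref{eq:moments}, $\eps(\lambda)\le C\lambda$ for $\lambda\le1$, and the case $\lambda>1$ is trivial. In the same way, for $\eta>0$,
\begin{equation}\label{eq:earlyerr}
\E[\err(X_\tau);\tau\le\eta/\lambda^2]\le C\lambda^2+C\eta^{1/4}\lambda.
\end{equation}

As observed in \cite{CLZ}, the expected decrease of $\err$ from one more label is $R^+(a,a)$ if $a=b$ and zero otherwise. (When $a\ne b$, the current decision remains a Bayes decision after one more label.) Let $I_n$ be the event that $a=b$ at $X_n$. Since $r(n)\to0$, the variable $\err(X_\tau)$ is the conditional expectation of $\sum_{n\ge\tau}R^+(X_n)\mathbf 1(I_n)$ given the first $\tau$ labels. Therefore
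\[
\eps(\lambda)=\sum_{n\ge0}\E[R^+(X_n);\,I_n,\ \tau\le n],
\]
and the terms with $n\le\eta/\lambda^2$ sum to at most the left side of \eqref{eq:earlyerr}.

For large $n$, the event $I_n$ is possible for exactly one parity of $n$. For that parity, $\Pr(I_n)\sim f/n$, and $R^+(X_n)\sim\varphi(0)/\sqrt n$ on $I_n$. By \eqref{eq:bridge} with $z=0$ and dominated convergence, the terms with $n>\eta/\lambda^2$ sum to
\[
(1+o(1))\,\lambda\,\frac{f\varphi(0)}2\int_\eta^\infty t^{-3/2}\min\Big\{1,\frac{t^{3/2}}{\varphi(0)}\Big\}\,dt.
\]
As $\eta\to0$, the integral tends to $3\varphi(0)^{-1/3}$. This proves the lemma.
\end{proof}

For $1\le s\le T$, apply Proposition~\ref{prop:compare} with $L=\Lambda_{-i}(s)$. By Lemma~\ref{lem:epsN} and \eqref{eq:leveltail},
\begin{equation}\label{eq:normupper}
\EN\le\sum_i\E\eps_i(\Lambda_{-i}(s))+\sum_ir_i(T-s)\le\frac{CK^2}{s}+\sum_ir_i(T-s).
\end{equation}
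Taking $s=\lceil T/2\rceil$ gives $\EN\le C(\kappa^2+\kappa)$, and Theorem~\ref{thm:lower} gives the matching lower bound.

If $\kappa\to0$, take $s=\lceil\delta T\rceil$. Then $\EN\le(1+o(1))\kappa/\sqrt{2\pi(1-\delta)}$. Let $\delta\to0$ and compare with \eqref{eq:lower2}.

If $\kappa\to\infty$, take $s=\lfloor(1-\delta)T\rfloor$. Lemma~\ref{lem:level}(1) gives $s\Lambda_{-i}(s)/F\to A$ in $L^1$, and in particular $\Lambda_{-i}(s)\to0$ in probability. By Lemma~\ref{lem:epsN}, the ratio $\eps_i(\lambda)/\lambda$ is bounded and tends to $A'f_i$. So the first sum in \eqref{eq:normupper} is $(1+o(1))AA'F^2/s$, while the second is $o(\kappa^2)$. Conversely, for $L=(1-\delta)AF/T$ we have $\Pr(U\ge T)\to1$, and Proposition~\ref{prop:compare} gives $\EN\ge(1-\delta-o(1))AA'\kappa^2$. Letting $\delta\to0$ yields $\EN\sim AA'\kappa^2$, where
\[
AA'=\frac98\,\varphi(0)^{2/3}\int_{\mathbb R}\Big(\frac{\varphi(z)}{1+z^2}\Big)^{1/3}dz=C_{\rm N}.
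\]
The bound on $\EN/\calE^*$ follows from \eqref{eq:lower2}.

\section*{Proof of Proposition \ref{prop:cvar}}

For $a>b$, the change in accuracy is $R^+$ with probability $a/m$ and $-(a/b)R^+$ otherwise. For $a=b$, it always equals $R^+$ \cite{CLZ}. Hence $\mathrm{CVaR}_\alpha=\min\{1,\frac{(1-\alpha)a}{\alpha b}\}R^+$ when $a>b$. By symmetry, at every state,
\[
c_\alpha R^+\le\mathrm{CVaR}_\alpha\le R^+,\qquad c_\alpha=\min\{1,(1-\alpha)/\alpha\}.
\]
Mark the quantities for this index with a superscript $\alpha$, and leave those of Opt-KG unmarked. Then $\tau_i(\lambda/c_\alpha)\le\tau_i^\alpha(\lambda)\le\tau_i(\lambda)$. By optional stopping, $\eps_i(\lambda)\le\eps_i^\alpha(\lambda)\le\eps_i(\lambda/c_\alpha)$.

For the upper bound, apply Proposition~\ref{prop:compare} at the Opt-KG level $L=\Lambda_{-i}(T-n)$. We have $U^\alpha\le T-n$ and $\eps_i^\alpha(L)\le g_i(L/c_\alpha)\le g_i(L)/c_\alpha$. Thus the first bound of Theorem~\ref{thm:finite} holds with $g_i/c_\alpha$ in place of $g_i$. Take $\delta=1/2$ and $n=\lfloor T/2\rfloor$, and use $g_i(\lambda)\le C\lambda\log(2+1/\lambda)$.

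For the lower bound, multiply each level in the lower-bound proof of Theorem~\ref{thm:main} by $c_\alpha$. Since $\tau_j^\alpha(c_\alpha L)\ge\tau_j(L)$ and $\eps_i^\alpha(c_\alpha L)\ge\eps_i(c_\alpha L)$, that proof gives at least $c_\alpha-o(1)$ times the same expression. Bounded values of $T/K$ are covered by Theorem~\ref{thm:lower}.

\end{document}
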